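\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\let\leq\leqslant
\let\geq\geqslant

\title{\LARGE \bf A short proof of cooperative circumnavigation\\
with non-collapsing least squares estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
An algal bloom can be monitored by robots that fit a circle to their
distances from its boundary and then orbit that circle. A theorem of
Fonseca, Wei, Johansson and Johansen states that the robots become equally
spaced and follow a circular target of bounded speed up to a bounded error.
We give a short proof that uses no consensus theory and no eigenvalues.
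As in the original setting, there are at least three robots, they start in
cyclic order outside the initial estimate, their measurements are exact,
and the estimate moves linearly from one fit to the next. The original
argument takes the fit to be unique. We only require that wrong fits, if
any are adopted, have radii bounded away from zero. An example with four
robots shows that the statement is false when no condition is placed on the
fits.
\end{abstract}

\section{INTRODUCTION}

Harmful algal blooms drift and change size between two passes of a
satellite, so it is natural to follow them with surface vehicles. Fonseca,
Wei, Johansson and Johansen \cite{source} model the bloom as a moving
circle, estimate it by least squares and steer the vehicles around the
estimate. Their convergence theorem is the subject of this paper.

In \cite{source} the radial error and the angles between the agents are
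differentiated separately, the latter through an arctangent formula with
cross products. The order of the agents is then obtained from the theory of
positive systems \cite{farina}, and their spacing from a theorem on
nonlinear consensus \cite{wei}. In \cite{earlier} the same control law is
analysed in the same way, with a different estimator.
In \cite{kim} and \cite{franchi} encirclement laws are designed in angular
and radial coordinates about the target, where the dynamics decouple. We
borrow this choice of coordinates. However, these works do not estimate a
circle from boundary distances, and they obtain convergence from the
spectrum of a circulant matrix, as is customary in cyclic pursuit
\cite{marshall}.
In \cite{schmidt} and \cite{boutin} the equations of positioning from range
differences are studied, and they coincide with those of the circle fit.
It is shown in \cite{boutin} that, for any number of sensors, a second
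solution can exist. In the plane this happens when they lie on one branch
of a hyperbola with the true centre as a focus. Hence the uniqueness of the
fit, which \cite{source} takes for granted, is not automatic.

Our contribution is a self-contained proof of the theorem of \cite{source}.
One identity in polar form gives the whole motion. One inequality for the
smallest angle gives both the order and the spacing; its idea is the
classical Markov--Doeblin argument for Markov chains, see \cite{seneta}.
If the fit is unique, only the triangle inequality remains to be applied.
We also replace uniqueness by the weaker requirement that wrong fits do not
shrink to a point, at the price of one paragraph. This requirement cannot
simply be deleted: with arbitrary minimisers, the theorem as printed in
\cite{source} is false.

\subsection{Notations}

We identify $\mathbb{R}^2$ with $\mathbb{C}$ and write $\mathrm{j}$ for the
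imaginary unit, $\|\cdot\|$ for the Euclidean norm and
$\langle\cdot,\cdot\rangle$ for the real inner product. The matrix
\begin{equation*}
E=\begin{bmatrix}0&1\\-1&0\end{bmatrix}
\end{equation*}
then acts as multiplication by $-\mathrm{j}$. Agents are indexed modulo $n$.

\subsection{Problem Definition}

A group of robots senses signed distances to an unknown moving circle. The
aim is to show that, under the protocol of \cite{source}, they locate the
circle, stay close to it and spread evenly while travelling around it.

\subsection{Outline}

Section \ref{s:problem} describes the model. Section \ref{s:main} recalls
the protocol and proves the theorem. Section \ref{s:examples} gives two
examples that delimit it, and Section \ref{s:conclusion} concludes.

\section{PROBLEM STATEMENT}\label{s:problem}

The target has centre $c(t)$ and radius $r(t)>0$. Both are Lipschitz
functions, with
\begin{equation}\label{speed}
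\|\dot c\|\leq\varepsilon_1,\qquad |\dot r|\leq\varepsilon_2
\end{equation}
for given $\varepsilon_1,\varepsilon_2>0$. There are $n\geq3$ agents, with
positions $p_i$ governed by
\begin{equation}\label{agent}
\dot p_i=u_i .
\end{equation}
Agent $i$ measures its signed distance to the boundary,
\begin{equation}\label{measure}
D_i^b=\|p_i-c\|-r .
\end{equation}

The agents share an estimate $(\hat c,\hat r)$, whose initial value, with
$\hat r(0)>0$, comes from a satellite and need not be accurate. Let
$\hat D_i^c=\|p_i-\hat c\|$, and let $\beta_i$ be the counterclockwise angle
from $p_i-\hat c$ to $p_{i+1}-\hat c$, followed continuously in time. As in
\cite{source}, the agents start in counterclockwise order outside the
estimated circle, and we also allow them to start on it:
\begin{equation}\label{initial}
\begin{gathered}
\beta_i(0)\geq0,\qquad \sum_{i=1}^n\beta_i(0)=2\pi,\\
w_i:=\hat D_i^c(0)-\hat r(0)\geq0 .
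\end{gathered}
\end{equation}

\textbf{Problem 1.} Prove that the centre error is asymptotically bounded by
a multiple of $\varepsilon_1$, that the radius error and the distances
$|D_i^b|$ are asymptotically bounded by multiples of $\varepsilon_2$, and
that every $\beta_i$ tends to $2\pi/n$.

\section{MAIN RESULTS}\label{s:main}

We begin with the protocol of \cite{source}. At each sampling time
$t_k=k\Delta_T$, $k\geq1$, the estimate is a \emph{fit}, by which we mean a
solution of
\begin{equation}\label{lsq}
\min_{\hat c,\ \hat r>0}\ \sum_{i=1}^n
\big(\|p_i-\hat c\|-\hat r-D_i^b\big)^2 .
\end{equation}
The rates $\dot{\hat c}$ and $\dot{\hat r}$ are defined in \cite{source} as
forward difference quotients and are used there as the derivatives of the
estimate. Accordingly, $\hat c$ and $\hat r$ are affine on each interval
$[t_k,t_{k+1}]$, $k\geq0$. In particular $\hat r>0$ at all times. With the
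bearing $\psi_i=(\hat c-p_i)/\hat D_i^c$, the control law is
\begin{equation}\label{control}
u_i=\dot{\hat c}+(\hat D_i^c-\hat r-\dot{\hat r})\psi_i
+\beta_i\hat D_i^cE\psi_i .
\end{equation}

The true circle has zero cost in \eqref{lsq}, so it is always a fit. We call
any other fit \emph{spurious}.

\begin{assumption}\label{ass}
The spurious fits adopted by the agents, if there are any, have radii
bounded away from zero.
\end{assumption}

\begin{remark}
Assumption \ref{ass} imposes nothing when the fit is unique, which is the
premise of \cite{source}. It also holds, however ties are broken, when the
constraint $\hat r>0$ is implemented as $\hat r\geq r_0$ for some
$0<r_0\leq\inf_t r(t)$.
\end{remark}

\begin{theorem}\label{thm}
Let $n\geq3$ agents \eqref{agent} start as in \eqref{initial} and follow the
protocol \eqref{lsq}--\eqref{control}. Suppose that \eqref{speed} and
Assumption \ref{ass} hold. Then the bearings are defined for all $t\geq0$,
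the agents turn counterclockwise about $\hat c$ and keep their order, and
\begin{align}
&\limsup_{t\to\infty}\|\hat c(t)-c(t)\|\leq K_1\varepsilon_1,\label{g1}\\
&\limsup_{t\to\infty}|\hat r(t)-r(t)|\leq K_2\varepsilon_2,\label{g2}\\
&\limsup_{t\to\infty}|D_i^b(t)|\leq K_3\varepsilon_2,\label{g3}\\
&\lim_{t\to\infty}\beta_i(t)=\frac{2\pi}{n},\label{g4}
\end{align}
with $K_1=K_2=\Delta_T/2$ and
$K_3=(1+\varepsilon_1/\varepsilon_2)\Delta_T/2$.
\end{theorem}

\begin{proof}
We treat in turn the motion, the angles and the estimate.

\medskip
\noindent\emph{1) The motion.}
While all $\hat D_i^c$ are positive, write
$p_i-\hat c=\hat D_i^c\,e^{\mathrm{j}\theta_i}$ with $\theta_i$ continuous.
Then $\psi_i=-e^{\mathrm{j}\theta_i}$ and
$E\psi_i=\mathrm{j}e^{\mathrm{j}\theta_i}$, so the closed loop is equivalent
to
\begin{equation*}
\dot{\hat D}_i^c+\mathrm{j}\hat D_i^c\dot\theta_i
=\dot{\hat r}-(\hat D_i^c-\hat r)+\mathrm{j}\hat D_i^c\beta_i .
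\end{equation*}
The real and imaginary parts give
\begin{equation}\label{polar}
\hat D_i^c=\hat r+w_ie^{-t},\qquad \dot\theta_i=\beta_i .
\end{equation}
Thus $\hat D_i^c\geq\hat r>0$, the angles obey the linear equations
$\dot\beta_i=\beta_{i+1}-\beta_i$, and the motion continues for all time.

\medskip
\noindent\emph{2) The angles.}
Their sum remains $2\pi$, so $m:=\min_i\beta_i\leq2\pi/n$. Since
$\dot\beta=S\beta-\beta$, with $S$ the cyclic shift, the exponential series
gives
\begin{equation*}
\beta_i(t+h)-m(t)=e^{-h}\sum_{l=0}^{\infty}\frac{h^l}{l!}
\big(\beta_{i+l}(t)-m(t)\big).
\end{equation*}
Let $0\leq h\leq1$. All terms are nonnegative, and the first $n$ contain
each angle once, with $h^l/l!\geq h^n/n!$. Therefore
\begin{equation}\label{min}
m(t+h)-m(t)\geq e^{-h}\frac{h^n}{n!}\big(2\pi-n\,m(t)\big)\geq0 .
\end{equation}
So $m$ is nondecreasing. It follows that $\dot\theta_i=\beta_i\geq0$, which
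settles the direction and the order. Being bounded, $m$ also converges, and
\eqref{min} with $h=1$ shows that the limit is $2\pi/n$. As the angles add
up to $2\pi$, we obtain \eqref{g4}.

\medskip
\noindent\emph{3) The estimate.}
We claim that only finitely many of the adopted fits are spurious. (If the
fit is unique, this paragraph can be skipped.) Otherwise, let $t\to\infty$
along spurious fits, and put $d=c-\hat c$ and $s=r-\hat r$. Every fit has
zero cost, that is,
\begin{equation*}
\|\hat D_i^c\psi_i+d\|=\hat D_i^c+s\qquad\text{for all }i .
\end{equation*}
Hence $|s|\leq\|d\|$, so $d\neq0$, and the numbers
$x_i=(\langle\psi_i,d\rangle-s)/\|d\|$ lie in $[-2,2]$. Squaring gives
$2\|d\|\hat D_i^cx_i=s^2-\|d\|^2$, so $(\hat D_i^c/\hat r)\,x_i$ does not
depend on $i$. By \eqref{polar} and Assumption \ref{ass},
$\hat D_i^c/\hat r\to1$. Consequently
\begin{equation*}
\big\langle\psi_i-\psi_1,\,d/\|d\|\big\rangle=x_i-x_1\to0 ,
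\end{equation*}
and the points $\psi_1,\dots,\psi_n$ lie in strips whose widths tend to
zero. But by \eqref{g4} they converge, up to rotation, to the vertices of a
regular $n$-gon inscribed in the unit circle, and $n\geq3$. This
contradiction proves the claim.

For large $k$ and $t=t_k+\lambda\Delta_T$, $0\leq\lambda\leq1$, we now have
$\hat c(t)=(1-\lambda)c(t_k)+\lambda c(t_{k+1})$. By \eqref{speed},
\begin{equation}\label{interp}
\|\hat c(t)-c(t)\|\leq2\lambda(1-\lambda)\Delta_T\varepsilon_1
\leq\Delta_T\varepsilon_1/2 .
\end{equation}
This is \eqref{g1}, and the same computation gives \eqref{g2}. Finally,
\eqref{measure} and \eqref{polar} yield
\begin{equation*}
|D_i^b|\leq\|\hat c-c\|+|\hat r-r|+w_ie^{-t},
\end{equation*}
from which \eqref{g3} follows.
\end{proof}

\begin{remark}\label{rem:exist}
Parts 1 and 2 hold for any continuous piecewise affine $\hat c$ and
$\hat r>0$. In particular, although forward differences make the loop
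implicit, it always has a solution satisfying Assumption \ref{ass}: take the
true circle at each $t_k$, $k\geq1$, and define the positions by
\eqref{polar}. A causal implementation would instead use each fit one period
late. If the fits are unique, this only replaces $2\lambda(1-\lambda)$ in
\eqref{interp} by $(1-\lambda)(1+\lambda)+\lambda^2=1$, so the three
constants double.
\end{remark}

\begin{remark}
The theorem of \cite{source} is stated for the law \eqref{control}, but its
proof carries a gain $\delta>0$. If $\delta$ multiplies the feedback terms
$(\hat D_i^c-\hat r)\psi_i$ and $\beta_i\hat D_i^cE\psi_i$, then parts 1 and
2 hold in the time variable $\delta t$, and Theorem \ref{thm} is unchanged.
Scaling $\dot{\hat c}$ and $\dot{\hat r}$ as well, or saturating the input,
destroys the cancellation on which both proofs rest. We make no claim about
those variants.
\end{remark}

\section{ANALYTICAL EXAMPLES}\label{s:examples}

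The proof above does not depend on this section, whose purpose is to explain
two features of the statement. The first is Assumption \ref{ass}. When
$\inf_t r(t)>K_2\varepsilon_2$, it is implied by \eqref{g2}, so it is then
necessary as well as sufficient. It can fail even with four agents, the
number simulated in \cite{source}, and a perfect satellite image.

\begin{proposition}
For any $\varepsilon_1,\varepsilon_2,\Delta_T>0$ there is a run with $n=4$
that meets every hypothesis of Theorem \ref{thm} except Assumption
\ref{ass}, and in which $r(t_k)-\hat r(t_k)\to\infty$.
\end{proposition}

\begin{proof}
Take $c=0$, $r(t)=200+\varepsilon_2t$, an exact initial estimate,
$\beta_i(0)=\pi/2$ and $w=(1,1,9,9)$. By \eqref{polar},
$\theta_i(t)=\theta_i(0)+\pi t/2$ whatever the estimates are. The positions
at time $t_k$ thus depend on the estimate at that time only, and it suffices
to find, for each $k\geq1$ separately, a zero-cost estimate with
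$0<\hat r<q:=e^{-t_k}$.

Rotate the axes so that $\theta_1(t_k)=-\pi/4$, and try $\hat c=(-\ell,0)$.
The agents are then at $(a-\ell,\mp a)$ and $(-b-\ell,\pm b)$, where
\begin{equation*}
a=(\hat r+q)/\sqrt2,\qquad b=(\hat r+9q)/\sqrt2 .
\end{equation*}
The cost vanishes if $\|p_i\|=r+w_iq$ for all $i$, which holds when
\begin{equation*}
\ell=\sqrt{(r+9q)^2-b^2}-b=\sqrt{(r+q)^2-a^2}+a .
\end{equation*}
Let $F(\hat r)$ be the first of these two expressions for $\ell$ minus the
second. For $0\leq\hat r\leq q$ we have $a^2,b^2\leq50q^2$, so the square
roots fall short of $r+9q$ and $r+q$ by at most $50q^2/r\leq q/4$. Hence
\begin{equation*}
\big|F(\hat r)-8q+\sqrt2\,(\hat r+5q)\big|\leq q/4 .
\end{equation*}
Since $5\sqrt2<7.75$ and $6\sqrt2>8.25$, we get $F(0)>0>F(q)$. By continuity
$F$ has a zero in $(0,q)$.
\end{proof}

The second feature is that $K_3$ grows as $\varepsilon_2\to0$. The statement
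in \cite{source} permits this, since its constants are chosen after
$\varepsilon_1$ and $\varepsilon_2$, and it cannot be avoided. Let $r$ be
constant and $c(t)=(A\sin(\pi t/\Delta_T),0)$, with
$A=\varepsilon_1\Delta_T/\pi$. An exact initial estimate and exact fits give
$\hat c=0$ and $\hat r=r$ throughout. Agents that start equally spaced on
this circle remain so, and at any time one of them has
$\langle p_i,c\rangle\leq0$. At the middle of each sampling interval we
therefore have $\max_iD_i^b\geq\sqrt{r^2+A^2}-r>0$, although \eqref{speed}
holds for every $\varepsilon_2>0$.

\section{CONCLUSIONS}\label{s:conclusion}

For unique fits, the circumnavigation theorem of \cite{source} follows from
the polar form \eqref{polar}, the inequality \eqref{min} and linear
interpolation. The same conclusions hold whenever spurious fits keep their
radii away from zero, because a nearly regular polygon does not fit in a
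thin strip. Without any condition on the fits they can fail. Noisy
measurements and saturated inputs are not covered here and would be natural
next steps.

\end{document}
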